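# A short convergence proof for the smoothing sample average approximation of stochastic second-order-cone complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Luo and Zhang approximated an expected residual minimization (ERM) model for stochastic second-order-cone complementarity problems by smoothing the natural residual and sampling the expectation. They proved that, with probability one, limits of global solutions of the approximations solve the ERM model and limits of stationary points are weakly stationary for it. We give a short proof of both statements for any finite product of second-order cones. We assume a compact sample space, independent identically distributed samples, and joint continuity of the defining mapping and its Jacobian in the decision variables. The main step is an exact identity: every increment of the squared smoothed residual is an average of increments of the squared natural residual. The required gradient consistency then follows from Fatou's lemma, without computing a Jacobian of either residual. Finally, an explicitly solvable example illustrates the stationarity obtained.

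**MSC:** 90C33; 90C15; 49J52

**Keywords:** Second-order cone; Expected residual minimization; Sample average approximation; Gradient consistency; Clarke generalized gradient

## 1 Introduction

For $q\ge 1$, let
$$\mathcal K^q=\{(u_1,u_2)\in\mathbb R\times\mathbb R^{q-1}:\|u_2\|\le u_1\}$$
be the second-order cone, with $\mathcal K^1=[0,\infty)$. Fix a product $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_m}\subset\mathbb R^n$ and a random vector $\xi$ with values in a set $\Omega$. The stochastic second-order-cone complementarity problem (SSOCCP) asks for $w=(x,y,z)\in\mathbb R^n\times\mathbb R^n\times\mathbb R^l=:\mathbb R^p$ such that
$$x\in\mathcal K,\qquad y\in\mathcal K,\qquad\langle x,y\rangle=0,\qquad F(w,\xi)=0\quad\text{almost surely},\tag{1.1}$$
where $F:\mathbb R^p\times\Omega\to\mathbb R^{n+l}$ is given.

One vector $w$ can rarely serve almost all realizations of $\xi$. For stochastic linear complementarity problems, Chen and Fukushima [1] therefore proposed minimizing an expected residual. Lin et al. [2] developed an ERM formulation and its Monte Carlo approximation for second-order cones. Luo and Zhang [3] studied the model recalled in Sect. 2. Their main result is the convergence of its smoothing sample average approximation (SAA), for global solutions [3, Theorem 3.2] and for stationary points [3, Theorem 4.2].

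The statement about stationary points is the harder one. It requires *gradient consistency*: limits of gradients of the squared smoothed residual, taken along moving points, must be Clarke subgradients of the squared natural residual. In [3], this property is referred to Chi et al. [4], and the passage to the limit uses a theorem of Xu and Zhang [5] together with second-derivative estimates for $F$. The related Jacobian consistency of the smoothed natural residual was studied earlier by Hayashi, Yamashita and Fukushima [6]. The usual route to such results starts from explicit Jacobian formulas, as in [7], and compares their limits with the generalized Jacobian. This involves separate cases according to the position of the point relative to the cone.

We replace that route by one integral identity, Lemma 4.1, and an application of Fatou's lemma. Two ideas behind the argument are classical. First, the scalar smoothing function is a convolution, as in Chen and Mangasarian [8]; see [7] for its extension to second-order cones and Sun and Qi [9] for convolution smoothing of variational inequalities. Second, limits of gradients of averages of a locally Lipschitz function are Clarke subgradients. This principle appears in Ermoliev, Norkin and Wets [10], and Burke, Hoheisel and Kanzow [11] prove gradient consistency for convolution smoothings of finite max-functions. What we add is the observation that, for a suitable direction of averaging, the convolution structure survives taking the squared norm, up to terms independent of $w$. The averaging argument can then be applied directly to the objective function.

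The following assumptions hold throughout. They are all part of the setting of [3].

* **(A1)** $\Omega$ is a nonempty compact subset of a Euclidean space.
* **(A2)** $F$ and its Jacobian $\nabla_wF$ are continuous on $\mathbb R^p\times\Omega$.
* **(A3)** $\xi^1,\xi^2,\dots$ are independent copies of $\xi$, the sample sizes satisfy $N_k\to\infty$, and the smoothing parameters satisfy $\mu_k\to0^+$.

On each block, the Jordan product is $u\circ v=(\langle u,v\rangle,u_1v_2+v_1u_2)$. We write $u^2=u\circ u$, and $v^{1/2}$ for the unique square root in $\mathcal K$ of $v\in\mathcal K$. The vector $e\in\mathbb R^n$ equals $(1,0,\dots,0)$ in every block, so that $\|e\|^2=m$ and $\|u\|^2=\langle u^2,e\rangle$. The Euclidean projection onto $\mathcal K$ is denoted by $[\,\cdot\,]_+$, and "w.p.1" means "with probability one".

Section 2 sets up the problems and collects elementary facts. Global solutions are treated in Sect. 3 and stationary points in Sect. 4. An example and a short discussion follow in Sects. 5 and 6.

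## 2 The ERM reformulation and its approximations

For $\mu\ge0$, put
$$|u|_\mu=(u^2+4\mu^2e)^{1/2},\qquad \phi_\mu(w)=\tfrac12\big(x+y-|x-y|_\mu\big),\qquad \psi_\mu(w)=\|\phi_\mu(w)\|^2.$$
Let $g(w,\xi)=\|F(w,\xi)\|^2$, and write $\mathbb E_k[\eta(\xi)]=N_k^{-1}\sum_{i=1}^{N_k}\eta(\xi^i)$ for the sample mean. The ERM problem of [3], its smoothing, and its smoothing SAA are
$$\min_w\ \theta(w):=\mathbb E[g(w,\xi)]+\psi_0(w),\tag{2.1}$$
$$\min_w\ \theta_\mu(w):=\mathbb E[g(w,\xi)]+\psi_\mu(w),\tag{2.2}$$
$$\min_w\ \theta^k(w):=\mathbb E_k[g(w,\xi)]+\psi_{\mu_k}(w).\tag{2.3}$$

For $\mu>0$, the function $\psi_\mu$ is smooth. Indeed, every block $v$ of $u^2+4\mu^2e$ satisfies $v_1>\|v_2\|$, and on that region $v^{1/2}=(r,v_2/(2r))$, where $r>0$ and $2r^2=v_1+\sqrt{v_1^2-\|v_2\|^2}$.

We use the usual spectral decomposition (see [7]). A block $(u_1,u_2)$ of dimension at least two equals $\lambda_+c_++\lambda_-c_-$, where $\lambda_\pm=u_1\pm\|u_2\|$, $c_\pm=\frac12(1,\pm\sigma)$, and $\sigma$ is a unit vector with $u_2=\|u_2\|\sigma$. For a block of dimension one, take $\lambda=u_1$ and $c=1$. After padding these vectors with zeros, every $u\in\mathbb R^n$ has a representation
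$$u=\sum_j\lambda_jc_j,\qquad e=\sum_jc_j,\qquad |u|_\mu=\sum_j\sqrt{\lambda_j^2+4\mu^2}\;c_j.\tag{2.4}$$
Here the $c_j\in\mathcal K$ are mutually orthogonal, $c_j^2=c_j$, and $c_i\circ c_j=0$ for $i\ne j$. The last formula in (2.4) is verified by squaring.

The vectors $\frac12(|u|_0+u)$ and $\frac12(|u|_0-u)$ lie in the self-dual cone $\mathcal K$, are orthogonal, and have difference $u$. Hence the first is $[u]_+$, and $\phi_0(w)=x-[x-y]_+$ is the natural residual. Since projections are nonexpansive, $\phi_0$ is Lipschitz with constant $3$. It vanishes at the origin, so
$$|\psi_0(w')-\psi_0(w)|\le9\,(\|w'\|+\|w\|)\,\|w'-w\|.\tag{2.5}$$
Moreover, (2.4) and orthogonality give $\|\phi_\mu(w)-\phi_0(w)\|\le\mu\|e\|$. Therefore
$$w^k\to\bar w,\quad\mu_k\to0^+\quad\Longrightarrow\quad\psi_{\mu_k}(w^k)\to\psi_0(\bar w).\tag{2.6}$$

Sampling enters only through the following standard form of the uniform law of large numbers (cf. [12, Chap. 7]). We include its proof.

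**Lemma 2.1** *Let $G:\mathbb R^p\times\Omega\to\mathbb R^s$ be continuous. W.p.1, the following holds simultaneously for all convergent sequences $w^k\to\bar w$, including those indexed by a subsequence:*
$$\mathbb E_k[G(w^k,\xi)]\to\mathbb E[G(\bar w,\xi)].$$

*Proof* By the strong law of large numbers, w.p.1 we have $\mathbb E_k[G(b,\xi)]\to\mathbb E[G(b,\xi)]$ for all $b\in\mathbb Q^p$. Fix such an outcome, a sequence $w^k\to\bar w$, and $\varepsilon>0$. Since $\Omega$ is compact, $\bar w$ has an open neighborhood $U$ such that $\|G(w,\xi)-G(w',\xi)\|\le\varepsilon$ for all $w,w'\in U$ and $\xi\in\Omega$. Choose $b\in U\cap\mathbb Q^p$. For large $k$,
$$\big\|\mathbb E_k[G(w^k,\xi)]-\mathbb E[G(\bar w,\xi)]\big\|\le2\varepsilon+\big\|\mathbb E_k[G(b,\xi)]-\mathbb E[G(b,\xi)]\big\|\le3\varepsilon.\qquad\square$$

The exceptional null set does not depend on the sequence, so $w^k$ and $\bar w$ may depend on the samples. The same uniform continuity gives the deterministic counterpart
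$$w^k\to\bar w\quad\Longrightarrow\quad\mathbb E[G(w^k,\xi)]\to\mathbb E[G(\bar w,\xi)].\tag{2.7}$$
By (A2), both statements apply to $G=g$ and to $G=\nabla_wg=2(\nabla_wF)^TF$.

## 3 Convergence of global optimal solutions

As in [3], we pass to the limit in the inequality that defines a minimizer. We first consider smoothing alone, and then smoothing combined with sampling.

**Theorem 3.1** *Assume (A1) and (A2). Let $\mu_k\to0^+$, and let $w^k$ be a global optimal solution of (2.2) with $\mu=\mu_k$. Then every accumulation point of $\{w^k\}$ is a global optimal solution of (2.1).*

*Proof* Let $w^k\to\bar w$ along a subsequence. For every $w$ we have $\theta_{\mu_k}(w^k)\le\theta_{\mu_k}(w)$. By (2.6) and (2.7), the limit of this inequality is $\theta(\bar w)\le\theta(w)$. $\square$

**Theorem 3.2** *Assume (A1)–(A3), and let $w^k$ be a global optimal solution of (2.3) for each $k$. Then, w.p.1, every accumulation point of $\{w^k\}$ is a global optimal solution of (2.1).*

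*Proof* Fix an outcome for which Lemma 2.1 holds with $G=g$, and let $w^k\to\bar w$ along a subsequence. For any $w$, apply that lemma and (2.6) to both sides of $\theta^k(w^k)\le\theta^k(w)$. This gives $\theta(\bar w)\le\theta(w)$. $\square$

## 4 Convergence of weak stationary points

We begin with the notions of stationarity used in [3].

**Definition 4.1** For a locally Lipschitz function $f:\mathbb R^p\to\mathbb R$, the Clarke generalized gradient $\partial f(\bar w)$ is the convex hull of all limits of $\nabla f(w^j)$, where $w^j\to\bar w$ through points of differentiability.

We use its equivalent textbook description [13, Sect. 2.1 and Theorem 2.5.1]: $v\in\partial f(\bar w)$ if and only if
$$\langle v,d\rangle\le f^\circ(\bar w;d):=\limsup_{w\to\bar w,\ h\to0^+}\frac{f(w+hd)-f(w)}{h}\qquad\text{for all }d\in\mathbb R^p.\tag{4.1}$$

**Definition 4.2** A point $w$ is a weak stationary point of (2.1) if
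$$0\in\mathbb E[\nabla_wg(w,\xi)]+\partial\psi_0(w).\tag{4.2}$$
It is a weak stationary point of (2.2) if $\mathbb E[\nabla_wg(w,\xi)]+\nabla\psi_\mu(w)=0$, and a stationary point of (2.3) if $\mathbb E_k[\nabla_wg(w,\xi)]+\nabla\psi_{\mu_k}(w)=0$.

The next lemma is the main step. Set
$$a=(e,-e,0)\in\mathbb R^p,\qquad\rho(t)=\tfrac12(1+t^2)^{-3/2}.$$
A translation along $a$ leaves $x+y$ unchanged and shifts all spectral values of $x-y$ by the same amount.

**Lemma 4.1** *We have $\int_{\mathbb R}\rho(t)\,dt=\int_{\mathbb R}|t|\rho(t)\,dt=1$. For all $\mu>0$ and $w,w'\in\mathbb R^p$,*
$$\psi_\mu(w')-\psi_\mu(w)=\int_{\mathbb R}\big[\psi_0(w'+\mu ta)-\psi_0(w+\mu ta)\big]\rho(t)\,dt.\tag{4.3}$$

*Proof* For real $\lambda$ and $\beta$, the substitution $t=\tan\alpha$ gives
$$\int_{\mathbb R}|\lambda+\beta t|\rho(t)\,dt=\frac12\int_{-\pi/2}^{\pi/2}|\lambda\cos\alpha+\beta\sin\alpha|\,d\alpha=\sqrt{\lambda^2+\beta^2},$$
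because $|\cos|$ has integral $2$ over every interval of length $\pi$. The choices $(\lambda,\beta)=(1,0)$ and $(0,1)$ prove the first assertion. By (2.4), $|u+2\mu te|_0=\sum_j|\lambda_j+2\mu t|\,c_j$, with $c_j$ independent of $t$. Hence
$$|u|_\mu=\int_{\mathbb R}|u+2\mu te|_0\,\rho(t)\,dt.\tag{4.4}$$

Since $\big\||u|_\mu\big\|^2=\langle u^2+4\mu^2e,e\rangle=\|u\|^2+4m\mu^2$, expanding the squared norms gives
$$\psi_\mu(w)-m\mu^2=\tfrac12\big(\|x\|^2+\|y\|^2\big)-\tfrac12\big\langle x+y,|x-y|_\mu\big\rangle$$
and
$$\psi_0(w+\mu ta)-m\mu^2t^2=\tfrac12\big(\|x\|^2+\|y\|^2\big)+\mu t\langle x-y,e\rangle-\tfrac12\big\langle x+y,|x-y+2\mu te|_0\big\rangle.$$
The last right-hand side grows at most linearly in $|t|$, so it is integrable against $\rho$. Its middle term has integral zero because $\rho$ is even. Using (4.4), we obtain
$$\psi_\mu(w)-m\mu^2=\int_{\mathbb R}\big[\psi_0(w+\mu ta)-m\mu^2t^2\big]\rho(t)\,dt.$$
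Subtracting this equality from the same equality at $w'$ proves (4.3). $\square$

**Lemma 4.2** (Gradient consistency) *If $w^k\to\bar w$, $\mu_k\to0^+$ and $\nabla\psi_{\mu_k}(w^k)\to v$, then $v\in\partial\psi_0(\bar w)$.*

*Proof* Fix $d\in\mathbb R^p$. Choose $h_k\in(0,1/k)$ so that $[\psi_{\mu_k}(w^k+h_kd)-\psi_{\mu_k}(w^k)]/h_k$ differs from $\langle\nabla\psi_{\mu_k}(w^k),d\rangle$ by at most $1/k$. By (4.3), this quotient equals $\int_{\mathbb R}Q_k(t)\rho(t)\,dt$, where
$$Q_k(t)=\frac{\psi_0(w^k+\mu_kta+h_kd)-\psi_0(w^k+\mu_kta)}{h_k}.$$
For each fixed $t$ we have $w^k+\mu_kta\to\bar w$, and so $\limsup_kQ_k(t)\le\psi_0^\circ(\bar w;d)$. By (2.5), $|Q_k(t)|\le C(1+|t|)$ with $C$ independent of $k$ and $t$. This bound is integrable against $\rho$, so Fatou's lemma yields
$$\langle v,d\rangle=\lim_{k\to\infty}\int_{\mathbb R}Q_k(t)\rho(t)\,dt\le\int_{\mathbb R}\limsup_{k\to\infty}Q_k(t)\,\rho(t)\,dt\le\psi_0^\circ(\bar w;d).$$
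Since $d$ was arbitrary, (4.1) gives the claim. $\square$

**Theorem 4.1** *Assume (A1) and (A2). Let $\mu_k\to0^+$, and let $w^k$ be a weak stationary point of (2.2) with $\mu=\mu_k$. Then every accumulation point of $\{w^k\}$ is a weak stationary point of (2.1).*

*Proof* Along a subsequence with $w^k\to\bar w$, stationarity and (2.7) give
$$\nabla\psi_{\mu_k}(w^k)=-\mathbb E[\nabla_wg(w^k,\xi)]\to-\mathbb E[\nabla_wg(\bar w,\xi)].$$
By Lemma 4.2, the limit belongs to $\partial\psi_0(\bar w)$. This is (4.2) at $\bar w$. $\square$

**Theorem 4.2** *Assume (A1)–(A3), and let $w^k$ be a stationary point of (2.3) for each $k$. Then, w.p.1, every accumulation point of $\{w^k\}$ is a weak stationary point of (2.1).*

*Proof* Fix an outcome for which Lemma 2.1 holds with $G=\nabla_wg$. Along any subsequence with $w^k\to\bar w$,
$$\nabla\psi_{\mu_k}(w^k)=-\mathbb E_k[\nabla_wg(w^k,\xi)]\to-\mathbb E[\nabla_wg(\bar w,\xi)].$$
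Lemma 4.2 again gives (4.2) at $\bar w$. $\square$

**Remark 4.1** Theorems 3.1, 3.2, 4.1 and 4.2 contain the theorems with the same numbers in [3], which are stated for convergent families of solutions. Gradient consistency, a hypothesis of [3, Theorem 4.1], has been proved here. The second derivatives of $F$ assumed in [3] are not needed.

## 5 An example

The following example shows that the convex hull in Definition 4.1 cannot be omitted from Theorem 4.2.

**Example 5.1** Let $n=1$ and $l=0$, let $\xi$ be uniform on $[0,1]$, and let $F(x,y,\xi)=x+y-\xi$. Then $\psi_0(x,y)=(\min\{x,y\})^2$, and on the diagonal
$$\nabla\theta^k(r,r)=\big(5r-2\mathbb E_k[\xi]-\mu_k\big)(1,1).$$
Thus $w^k=\frac15(2\mathbb E_k[\xi]+\mu_k)(1,1)$ is stationary for (2.3), and $w^k\to\bar w=(\frac15,\frac15)$ w.p.1. The gradients of $\psi_0$ have exactly two limits at $\bar w$, namely $(\frac25,0)$ and $(0,\frac25)$. The vector $-\mathbb E[\nabla_wg(\bar w,\xi)]=(\frac15,\frac15)$ is their midpoint. Hence (4.2) holds, but it would fail without the convex hull.

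## 6 Results and discussion

Under (A1)–(A3), we have reproved the convergence theorems of Luo and Zhang for global solutions and weak stationary points. One continuity argument handles sampling for both function values and gradients. The identity (4.3) handles nonsmoothness at all points at once, including those where a block of $x-y$ lies on the boundary or at the vertex of its cone. Beyond elementary algebra and calculus, the proof uses only the strong law of large numbers, Fatou's lemma, and the description (4.1) of the Clarke generalized gradient.
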